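# Hybrid Viscosity-like Approximation Beyond the Coupling Condition: Hidden Levels and Critical Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Ansari and Ho proved strong convergence of a viscosity-like method with parameters $\lambda_n,\alpha_n$ for a monotone variational inequality over a fixed point set. They assumed bounded iterates, an error bound with exponent $\theta$, and the coupling condition $\lambda_n^{1/\theta}/\alpha_n\to0$. We show that their result describes the first of a scale of regimes, in which the limit is selected by hidden monotone operators. Our Hilbert space theorem for these regimes requires an approximability property of the limit, and it contains their theorem without the boundedness assumption. For semialgebraic mappings on $\mathbb R^d$ this property is automatic and the regimes are separated by finitely many critical exponents. This determines the behavior of the method for all $\lambda_n=(n+2)^{-\ell}$, $\alpha_n=(n+2)^{-a}$ with $a,\ell>0$ and $a+\ell<1$. For piecewise affine mappings on $\mathbb R^d$, and for analytic mappings on a Hilbert space under a Fredholm condition, all three assumptions can be deleted. For general nonexpansive mappings the iterates may oscillate once the coupling condition fails.

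*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J20, 90C25, 03C64.

*Key words and phrases:* Viscosity approximation, hierarchical variational inequality, nonexpansive mapping, critical exponent, o-minimal structure.

## 1. Introduction

Let $H\ne\{0\}$ be a real Hilbert space. For a mapping $\Phi:H\to H$ and a nonempty closed convex set $C\subset H$, the problem $VI(\Phi,C)$ asks for $z\in C$ with
$$\langle \Phi z,x-z\rangle\ge0,\quad\forall x\in C.$$
Yamada [2] solved it by hybrid steepest descent when $\Phi$ is Lipschitzian and strongly monotone and $C=\mathrm{Fix}(T)$ with $T$ nonexpansive. Moudafi and Maingé [3, 4] treated the merely monotone operator $\Phi=I-V$, with $V$ nonexpansive, by adding a contraction. Lu, Xu and Yin [5] used the contraction to regularize $V$ alone; see also [6].

In 2011, Ceng, Ansari and Ho [1] extended the method of [5] to the following setting, which we keep throughout. The mappings $T,V:H\to H$ are nonexpansive, $f:H\to H$ is a $\rho$-contraction, and $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone. The constants satisfy
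$$0<\mu<2\eta/\kappa^2,\qquad 0<\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.$$
Put $B=\mu F-\gamma V$ and $G=\mu F-\gamma f$. The solution set $S$ of $VI(B,\mathrm{Fix}(T))$ is assumed nonempty, and $z^*$ denotes the unique solution of $VI(G,S)$. For $s,t\in(0,1)$ let
$$Q_{s,t}=s\gamma[tf+(1-t)V]+(I-s\mu F)T.$$
The implicit and explicit methods of [1] are
$$z_{s,t}=Q_{s,t}z_{s,t},\tag{1.1}$$
$$z_{n+1}=Q_{\lambda_n,\alpha_n}z_n,\qquad z_0\in H,\quad\lambda_n,\alpha_n\in(0,1).\tag{1.2}$$
Write $\varepsilon_n=\alpha_n\lambda_n$ and $\Delta c_n=c_{n+1}-c_n$. Conditions (i)–(iv) of [1, Theorem 4.1] are equivalent to:

- **(C1)** $\lambda_n\to0$ and $\alpha_n\to0$;
- **(C2)** $\sum_n\varepsilon_n=\infty$;
- **(C3)** $\Delta\varepsilon_n=o(\varepsilon_n\lambda_n)$;
- **(C4)** $\Delta\lambda_n=o(\varepsilon_n\lambda_n)$.

They hold for the power sequences
$$\lambda_n=(n+2)^{-\ell},\qquad\alpha_n=(n+2)^{-a},\qquad a,\ell>0,\quad a+\ell<1.\tag{1.3}$$
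That theorem gives $z_n\to z^*$ under three further assumptions: $\{z_n\}$ is bounded, the error bound
$$\|x-Tx\|\ge k\,d(x,\mathrm{Fix}(T))^\theta\tag{1.4}$$
holds on $H$ for some $k,\theta>0$, and the parameters are coupled by
$$\lambda_n^{1/\theta}/\alpha_n\to0.\tag{1.5}$$
For (1.1), the result of [1] concerns an iterated limit, and [1, Remark 3.4] asks whether the joint limit as $(s,t)\to(0,0)$ exists.

Hypotheses of this kind persist in recent work. Shafiei, Kungurtsev and Mareček [7] sort the limits of a related scheme by the ratio of the weights of $V$ and $f$. They treat the hierarchical case, which is $\alpha_n\to0$ here, under an error bound. The diagonal methods of [9, 10] and the Tikhonov penalty method of [11] use conditions of Attouch–Czarnecki type [8], which also tie the parameters to the geometry of the lowest level. We know of no description of the limit of (1.2) when $\alpha_n$ decreases too fast for (1.5).

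We obtain one by rescaling the unregularized equation. This produces monotone operators $\Psi_r$ and decreasing convex sets $S_r\subset S$, $r\ge0$, which we call *hidden levels*. Our results are as follows.

1. In any Hilbert space, if $\lambda_n^q\ll\alpha_n\ll\lambda_n^r$ and the parameters vary slowly, then (1.2) converges strongly to the solution of $VI(G,S_r)$, provided that this point exists and is a limit of points "of order $q$" (Theorem 4.1). The case $r=0$, $q=1/\theta$ contains [1, Theorem 4.1].
2. For semialgebraic, or more generally tame, $T$ and $V$ on $\mathbb R^d$, there are finitely many hidden levels. Without assuming an error bound or (1.5), we decide whether (1.2) converges, and find its limit, for every choice (1.3). We also find the threshold that replaces $1/\theta$ (Theorem 4.3) and decide when the joint limit of (1.1) exists (Corollary 3.5).
3. Conditions (C1)–(C4) alone give $z_n\to z^*$ if $T,V$ are piecewise affine on $\mathbb R^d$, or if they are analytic on $H$ and $I-T'(z^*)$ is Fredholm. If $T$ is a metric projection, so that $\theta=1$, then (1.5) can be relaxed to $\lambda_n^2/\alpha_n\to0$ (Theorem 5.1), and the exponent $2$ is sharp.

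Examples in Section 5 show that any finite number of hidden levels can occur, and that the classification fails for general nonexpansive mappings, even in the plane.

Several ideas come from earlier work. Selection by rescaled limits appears, for functionals, in Anzellotti and Baldo [12] and Attouch [13]. Comparison with a regularization path is classical; see Attouch and Cominetti [14]. O-minimality was applied to central paths in [15], and oscillating regularization paths appear in [16].

## 2. Preliminaries

We use standard facts from [17]: the demiclosedness principle, Minty's dual form of a monotone variational inequality, Minty's correspondence between maximal monotone operators and firmly nonexpansive mappings, and the usual existence theorems for monotone operators. We also use
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle.\tag{2.1}$$

A mapping $\Phi$ is *$c$-cocoercive*, where $c>0$, if $\langle\Phi x-\Phi y,x-y\rangle\ge c\|\Phi x-\Phi y\|^2$ for all $x,y$. The mappings $I-T$ and $I-V$ are $\frac12$-cocoercive. If $\Phi$ is cocoercive, $z$ solves $VI(\Phi,C)$ and $b=\Phi z$, then the solution set is
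$$\{x\in C:\ \Phi x=b,\ \langle b,x-z\rangle=0\}.\tag{2.2}$$
Indeed, adding the inequalities for two solutions gives one inclusion, and the other is immediate.

Put $\beta=\gamma(1-\rho)\in(0,1]$ and
$$A=I-T,\qquad\tilde B=\mu FT-\gamma V,\qquad\tilde G=\mu FT-\gamma f,$$
$$W_s=T-s\tilde B,\qquad N_s=I-W_s=A+s\tilde B.$$
Then $\tilde B=B$ on $\mathrm{Fix}(T)$ and $\|\tilde Gx-Gx\|\le\mu\kappa\|Ax\|$. Moreover,
$$Q_{s,t}=W_\sigma-\varepsilon\tilde G,\qquad\text{where }\sigma=s(1-t),\ \varepsilon=st.\tag{2.3}$$
We write $Q_n=Q_{\lambda_n,\alpha_n}$ and $\sigma_n=\lambda_n-\varepsilon_n$. By convention $s^\infty=0$ for $0<s<1$.

The first lemma is [18, Lemma 2.1], applied to positive parts.

**Lemma 2.1.** *Let $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$. If real numbers $c_n$ satisfy $c_{n+1}\le(1-\gamma_n)c_n+\gamma_n\delta_n$, then $\limsup c_n\le0$.*

**Lemma 2.2.**

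(i) *We have $\gamma\le\mu\eta$. The mapping $W_s$ is nonexpansive, $Q_{s,t}$ is $(1-\beta\varepsilon)$-Lipschitzian, $N_s$ and $B$ are monotone, and $G$ is $\beta$-strongly monotone.*

(ii) *If $\gamma<\mu\eta$, there is $c>0$ such that $W_s$ is $(1-cs)$-Lipschitzian for small $s$.*

(iii) *If $\gamma=\mu\eta$, then $B-\gamma(I-V)$ is constant, $B$ is $\frac12$-cocoercive, and $N_s=(1-\gamma s)A+sB$.*

*Proof.* Since $\kappa\ge\eta$, we have $\tau\le\mu\eta$, and equality forces $\kappa=\eta$. The mapping $I-s\mu F$ is $(1-s\tau)$-Lipschitzian [18, Lemma 3.1], and (i) follows. It also has Lipschitz constant $(1-2s\mu\eta+s^2\mu^2\kappa^2)^{1/2}=1-s\mu\eta+O(s^2)$, which gives (ii).

In case (iii) we have $\kappa=\eta$. Expanding $\|Fx-Fy-\eta(x-y)\|^2$ then shows that $\mu F-\gamma I$ is constant. Hence $\tilde B=B-\gamma A$, and the assertions follow because $\gamma\le1$. ∎

We call $(T,V)$ *tame* if $H=\mathbb R^d$ and both mappings are definable in one polynomially bounded o-minimal structure on the real field. Semialgebraic pairs and globally subanalytic pairs are tame. Nothing further is required of $F$ or $f$. Besides definable choice [19], we need the following facts about such a structure.

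**Lemma 2.3.**

(i) *A bounded definable curve $p:(0,s_0)\to\mathbb R^d$ is $C^1$ near $0$, has a limit at $0$, and satisfies $sp'(s)\to0$.*

(ii) (Miller [20]; see also [19].) *Let $e:(0,1)\times Y\to[0,\infty)$ be definable. There is a finite set of real exponents $k$, with each $s\mapsto s^k$ definable, such that for every $y\in Y$ either $e(s,y)=0$ for all small $s$, or $e(s,y)/s^k$ has a finite positive limit at $0$ for one of these $k$.*

Part (i) follows from the monotonicity theorem [19]. Each coordinate of $sp'(s)$ has a limit in $[-\infty,\infty]$, and a nonzero limit would make $p$ unbounded.

## 3. Implicit Hybrid Viscosity-like Approximation Method

Call a curve $p:(0,s_0)\to H$ *admissible* if it converges in norm as $s\to0$ to a point $p(0)\in\mathrm{Fix}(T)$ and, for some $L$,
$$\|p(s)-p(s')\|\le L|\log(s/s')|,\qquad 0<s,s'<s_0.$$
For $0\le r<\infty$ define an operator, identified with its graph, and a set:
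$$\Psi_r=\{(p(0),v):\ p\text{ is admissible and }s^{-1-r}N_sp(s)\to v\text{ in norm}\},$$
$$S_r=\{x\in\mathrm{Fix}(T):\ \langle v,y-x\rangle\ge0\text{ whenever }(y,v)\in\Psi_{r'},\ 0\le r'\le r\}.$$
Each $\Psi_r$ is monotone, because $N_s$ is. The sets $S_r$ are closed and convex and decrease with $r$. When $S_r\neq\emptyset$, let $z_r^*$ be the solution of $VI(G,S_r)$.

For $0<q\le\infty$, we say that $z$ has *order $q$* if $z=p(0)$ for an admissible curve with the following property. For each $K>0$ there is $C_K$ such that, for all sufficiently small $s$,
$$\|W_sx-p(s)\|^2\le\|x-p(s)\|^2+C_Ks^{1+q}\quad\text{whenever }\|x\|\le K,\ \|Ax\|\le Ks.\tag{3.1}$$
Let $O_q$ be the set of these points. None of $\Psi_r$, $S_r$, $O_q$ depends on $f$ or on the parameter sequences.

**Proposition 3.1.**

(i) *$S_0=S$, and hence $z_0^*=z^*$.*

(ii) *$\mathrm{dom}\,\Psi_q\subset O_q$ for $0<q<\infty$. If $p$ is admissible and $N_sp(s)=0$ for all small $s$, then $p(0)$ belongs to $O_\infty$ and to every $S_r$.*

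(iii) *If (1.4) holds on each bounded set, with $k$ depending on the set, then $S\subset O_{1/\theta}$.*

(iv) *If $\gamma<\mu\eta$, then $S=\{z^*\}$, and the fixed points of $W_s$ form an admissible curve tending to $z^*$.*

*Proof.* (i) Constant curves show that $(y,By)\in\Psi_0$ for $y\in\mathrm{Fix}(T)$. Minty's dual form gives $S_0\subset S$. If $x\in S$ and $(y,v)\in\Psi_0$, monotonicity of $\Psi_0$ gives $\langle v,y-x\rangle\ge\langle Bx,y-x\rangle\ge0$.

(ii) The assertions on order follow from $\|W_sx-p(s)\|\le\|x-p(s)\|+\|N_sp(s)\|$. If $N_sp(s)=0$, then $(p(0),0)\in\Psi_r$ for all $r$, and monotonicity gives $p(0)\in S_r$.

(iii) Let $z\in S$ and $p\equiv z$. For $x$ as in (3.1), the point $y=W_sx$ satisfies $\|y-x\|=O(s)$, so $\|Ay\|=O(s)$. By (2.1) and the variational inequality for $z$,
$$\|y-z\|^2-\|x-z\|^2\le-2s\langle Bz,y-z\rangle\le2s\|Bz\|\,d(y,\mathrm{Fix}(T))=O(s^{1+1/\theta}).$$

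(iv) Here $B$ is strongly monotone, so $S=\{z^*\}$. By Lemma 2.2(ii), $W_s$ has a unique fixed point $p(s)$ for small $s$, and
$$cs\|p(s)-z^*\|\le s\|Bz^*\|,\qquad cs\|p(s)-p(s')\|\le(s-s')\|\tilde Bp(s')\|\quad(s'<s).$$
Thus $p$ is bounded and satisfies the logarithmic Lipschitz bound. It converges to $z^*$ by [1, Proposition 3.1(iii)], which states that a bounded net of fixed points of $W_s$ does so when $B$ is strongly monotone. ∎

**Lemma 3.2.** *Let $z\in O_q$ with curve $p$, and let $K>0$. As $(s,t)\to(0,0)$ with $s^q/t\to0$,*
$$\|Q_{s,t}x-p(\sigma)\|^2\le\|x-p(\sigma)\|^2-2\varepsilon\langle Gx,x-z\rangle+o(\varepsilon),$$
*uniformly for $\|x\|\le K$, $\|Ax\|\le Ks$.*

*Proof.* By (2.3), the left side equals
$$\|W_\sigma x-p(\sigma)\|^2-2\varepsilon\langle\tilde Gx,W_\sigma x-p(\sigma)\rangle+O(\varepsilon^2).$$
Eventually $\sigma\ge s/2$, so (3.1) applies with $2K$, and $\sigma^{1+q}=o(\varepsilon)$. Finally, $\tilde Gx-Gx$ and $W_\sigma x-x$ are uniformly $O(s)$, and $p(\sigma)\to z$. ∎

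**Theorem 3.3.** *Assume* (C1) *and put $x_n=z_{\lambda_n,\alpha_n}$.*

(a) *Let $0\le r<q\le\infty$, $\alpha_n/\lambda_n^r\to0$ and $\lambda_n^q/\alpha_n\to0$. If $S_r\ne\emptyset$ and $z_r^*\in\overline{O_q}$, then $x_n\to z_r^*$.*

(b) *If $\lambda_n^r/\alpha_n\to c\in(0,\infty)$ and $0\in Gz+c\Psi_rz$, then $x_n\to z$.*

(c) *If $\alpha_n/\lambda_n^r\to0$ and $S_r=\emptyset$, then $\|x_n\|\to\infty$.*

*Proof.* Suppose $\alpha_n/\lambda_n^r\to0$, and let a subsequence of $\{x_n\}$ converge weakly to $x$. Along it $\|Ax_n\|=O(\lambda_n)$, so $x\in\mathrm{Fix}(T)$. For $r'\le r$ we have, along the same subsequence,
$$N_{\sigma_n}x_n=-\varepsilon_n\tilde Gx_n=o(\sigma_n^{1+r'}).$$
Given $(y,v)\in\Psi_{r'}$ with curve $p$, divide
$$\langle N_{\sigma_n}p(\sigma_n)-N_{\sigma_n}x_n,\ p(\sigma_n)-x_n\rangle\ge0$$
by $\sigma_n^{1+r'}$ and pass to the limit. This gives $\langle v,y-x\rangle\ge0$, so $x\in S_r$. In particular, (c) holds.

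For (a), take $z\in O_q$ with curve $p$. By strong monotonicity there is $R>0$ with
$$\langle Gx,x-z\rangle\ge1\quad\text{whenever }\|x-z\|\ge R.\tag{3.2}$$
Let $U$ be the closed ball with center $z$ and radius $R$, and let $y_n$ be the fixed point of the contraction $P_UQ_n$. If $Q_ny_n\notin U$, then $\|y_n-z\|=R$ and
$$\|Q_ny_n-y_n\|=\|Q_ny_n-z\|-R\le\|Q_nz-z\|=O(\lambda_n).$$
Hence $\|Ay_n\|=O(\lambda_n)$. For large $n$, Lemma 3.2 then gives $\|Q_ny_n-p(\sigma_n)\|<\|y_n-p(\sigma_n)\|$. This is impossible, since $p(\sigma_n)\in U$ and $y_n=P_UQ_ny_n$. Thus $x_n=y_n\in U$ for large $n$.

Lemma 3.2 with $x=x_n$ now gives $\limsup\langle Gx_n,x_n-z\rangle\le0$ for every $z\in O_q$, and hence also for $z=z_r^*$. All weak cluster points of $\{x_n\}$ lie in $S_r$, and
$$\beta\|x_n-z_r^*\|^2\le\langle Gx_n,x_n-z_r^*\rangle-\langle Gz_r^*,x_n-z_r^*\rangle.$$
This proves (a).

For (b), let $p$ be a curve for the pair $(z,-Gz/c)\in\Psi_r$. Since $\sigma_n^{1+r}/\varepsilon_n\to c$, (2.3) gives
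$$\|Q_np(\sigma_n)-p(\sigma_n)\|=o(\varepsilon_n).\tag{3.3}$$
Therefore $\beta\varepsilon_n\|x_n-p(\sigma_n)\|=o(\varepsilon_n)$. ∎

For tame pairs, the hypotheses on $O_q$ and $\Psi_r$ hold automatically.

**Proposition 3.4.** *Let $(T,V)$ be tame. There are exponents $0=r_0<r_1<\dots<r_m<r_{m+1}=\infty$, with $m\ge0$, and closed convex sets*
$$S=S^0\supsetneq S^1\supsetneq\dots\supsetneq S^m$$
*with the following properties.*

(i) *$S_r=S^j$ for $r_j\le r<r_{j+1}$.*

(ii) *For $1\le j\le m$, the operator $\Psi_{r_j}$ is maximal monotone, its domain is a dense subset of $S^{j-1}$, and its zero set is $S^j$.*

(iii) *$S^j\subset\overline{O_{r_{j+1}}}$ for $0\le j\le m$.*

(iv) *$S^m=\{x:\ d(x,\mathrm{Fix}(W_s))\to0\text{ as }s\to0\}$. This set is nonempty if $S$ is bounded.*

*Proof.* If $\gamma<\mu\eta$, Proposition 3.1 gives the result with $m=0$. So let $\gamma=\mu\eta$. By Lemma 2.2(iii), the function
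$$e(s,x,\delta)=\min\{\|N_sy\|:\ \|y-x\|\le\delta\},\qquad\delta>0,$$
is definable. Define $\nu(x,\delta)$ by requiring that $e(s,x,\delta)/s^{1+\nu(x,\delta)}$ have a finite positive limit, with $\nu(x,\delta)=\infty$ if $e$ vanishes for small $s$. By Lemma 2.3(ii), only finitely many values occur. Put $\nu(x)=\min_{\delta>0}\nu(x,\delta)$.

*Claim. Let $r\ge0$, let $s\mapsto s^r$ be definable, and suppose $\{\nu\ge r\}\ne\emptyset$. Then $\Psi_r$ is maximal monotone, its domain is a dense subset of $\{\nu\ge r\}$, and its zero set is $\{\nu>r\}$.*

Write $M_s=s^{-1-r}N_s$. Suppose that $p$ is definable and that $p(s)$ and $M_sp(s)$ are bounded near $0$. Then $Ap(s)\to0$, so Lemma 2.3(i) shows that $p$ is admissible and that $(p(s),M_sp(s))$ converges to an element of $\Psi_r$.

If $\nu(x)\ge r$ and $\delta>0$, a definable choice of minimizers for $e(s,x,\delta)$ is such a curve. Its limit $(y,v)\in\Psi_r$ satisfies $\|y-x\|\le\delta$, and $v=0$ if $\nu(x)>r$. Conversely, the definitions give $\mathrm{dom}\,\Psi_r\subset\{\nu\ge r\}$ and $\Psi_r^{-1}0\subset\{\nu>r\}$. So both inclusions are dense.

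Fix one such curve $p$. The resolvents $J_s=(I+M_s)^{-1}$ are firmly nonexpansive and satisfy $J_s(p(s)+M_sp(s))=p(s)$. Hence, for each $u$, the definable curve $J_su$ is bounded near $0$, and so is $M_sJ_su=u-J_su$. Consequently $Ju=\lim_{s\to0}J_su$ exists and $(Ju,u-Ju)\in\Psi_r$. The mapping $J$ is firmly nonexpansive and everywhere defined, so these pairs form a maximal monotone graph. It must equal the monotone graph $\Psi_r$. In particular $\Psi_r^{-1}0$ is closed, and the claim follows.

On $\mathrm{Fix}(T)$ we have $N_s=sB$, so $\nu\ge0$ there, and the claim applies with $r=0$. By maximality,
$$\{\nu>0\}=\Psi_0^{-1}0=S_0=S.$$
Let $r_1<\dots<r_m$ be the finite values of $\nu$ on $S$, and put
$$S^j=\{\nu>r_j\}=\{\nu\ge r_{j+1}\}.$$
The claim gives (ii).

Let $r_j\le r<r_{j+1}$. Maximality gives $S_r\subset\Psi_{r_j}^{-1}0=S^j$. Conversely, let $x\in S^j$, $r'\le r$, $(y,v)\in\Psi_{r'}$ and $\delta>0$. There are points $x_s$ within distance $\delta$ of $x$ with $N_sx_s=o(s^{1+r'})$. Monotonicity of $N_s$ yields $\langle v,y-x\rangle\ge-\delta\|v\|$. Letting $\delta\to0$ proves (i).

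The equality $\nu(x)=\infty$ means precisely that $d(x,\mathrm{Fix}(W_s))\to0$. If $S$ is bounded and $m\ge1$, the maximal monotone operator $\Psi_{r_m}$ has bounded domain and therefore has a zero. This proves (iv).

For $j<m$, (iii) follows from (ii) and Proposition 3.1(ii). For $x\in S^m$, apply Proposition 3.1(ii) to the definable curve $P_{\mathrm{Fix}(W_s)}x$. ∎

We call $r_1,\dots,r_m$ the *critical exponents* of the tame pair.

**Corollary 3.5.** *If $(T,V)$ is tame, then $\lim_{(s,t)\to(0,0)}z_{s,t}$ exists if and only if $z^*\in S^m$. In that case the limit is $z^*$.*

*Proof.* If $z^*\in S^m$, use Theorem 3.3(a) with $r=0$ and $q=\infty$. Otherwise $m\ge1$. By Theorem 3.3, the net tends to $z^*$ along $t=s^{r_1/2}$. Along $t=s^{r_m+1}$ it tends to a point of $S^m$ or to infinity. ∎

**Remark 3.6.** By Proposition 3.4(iv), a tame pair has no critical exponent exactly when $S\subset\liminf_{s\to0}\mathrm{Fix}(W_s)$. This inclusion is one of the hypotheses of Moudafi and Maingé [3].

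## 4. Explicit Hybrid Viscosity-like Approximation Method

The argument of [1] locates the weak cluster points of $\{z_n\}$ by means of $\|z_{n+1}-z_n\|=o(\lambda_n)$. This estimate is too coarse to detect $\Psi_r$ for $r>0$, which acts at the scale $\lambda_n^{1+r}$. We locate the cluster points of running averages instead.

**Theorem 4.1.** *Let $H$ be any real Hilbert space, assume* (C1)–(C4)*, and let $\{z_n\}$ be given by (1.2). For $r\ge0$, consider the condition*
$$\alpha_n/\lambda_n^r\to0,\qquad\Delta\varepsilon_n=o(\varepsilon_n\lambda_n^{1+r}),\tag{4.1}$$
*which holds automatically for $r=0$.*

(a) *Let $0\le r<q\le\infty$, and assume (4.1) and $\lambda_n^q/\alpha_n\to0$. If $S_r\ne\emptyset$ and $z_r^*\in\overline{O_q}$, then $z_n\to z_r^*$ in norm.*

(b) *If $\lambda_n^r/\alpha_n\to c\in(0,\infty)$ and $0\in Gz+c\Psi_rz$, then $z_n\to z$ in norm.*

(c) *If (4.1) holds and $S_r=\emptyset$, then $\{z_n\}$ is unbounded.*

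*Proof.* By (C3) and (C4), $\Delta\log\sigma_n=o(\varepsilon_n)$. Thus every admissible curve satisfies
$$\|p(\sigma_{n+1})-p(\sigma_n)\|=o(\varepsilon_n).\tag{4.2}$$
In case (b), (3.3) and (4.2) give
$$\|z_{n+1}-p(\sigma_{n+1})\|\le(1-\beta\varepsilon_n)\|z_n-p(\sigma_n)\|+o(\varepsilon_n),$$
and Lemma 2.1 applies.

We turn to (a) and (c). Since $\prod(1-\beta\varepsilon_n)=0$, the distance between any two orbits of (1.2) tends to zero. We may therefore restart the sequence at any index $N$ from any point. Define
$$u_N=z_N,\qquad u_{n+1}=(1-\beta\varepsilon_n)u_n+\beta\varepsilon_nz_n.$$
There are three steps, the first of which proves (c).

1. If (4.1) holds and $\{z_n\}$ is bounded, then all weak cluster points of the bounded sequence $\{u_n\}$ lie in $S_r$.
2. In case (a), a suitably restarted orbit is bounded and satisfies $\|Az_n\|=O(\lambda_n)$.
3. That orbit converges to $z_r^*$.

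*Proof of (1).* If $M$ bounds $\|\tilde Bz_{n+1}\|$ and $\|\tilde Gz_{n+1}\|$, then (2.3) gives
$$\|z_{n+2}-z_{n+1}\|\le(1-\beta\varepsilon_n)\|z_{n+1}-z_n\|+M(|\Delta\sigma_n|+|\Delta\varepsilon_n|).\tag{4.3}$$
By Lemma 2.1, $z_{n+1}-z_n\to0$. Hence $Az_n\to0$, and the weak cluster points of $\{z_n\}$ lie in $\mathrm{Fix}(T)$. For every $h\in H$, Lemma 2.1 gives
$$\limsup\langle h,u_n\rangle\le\limsup\langle h,z_n\rangle\le\sup_{x\in\mathrm{Fix}(T)}\langle h,x\rangle.$$
By separation, the weak cluster points of $\{u_n\}$ also lie in $\mathrm{Fix}(T)$.

Let $r'\le r$ and let $(y,v)\in\Psi_{r'}$ have curve $p$. Put
$$y_n=p(\sigma_n),\qquad a_n=\|z_n-y_n\|^2,\qquad w_n=\sigma_n^{1+r'},\qquad\omega_n=\varepsilon_n/w_n.$$
By (4.1), $\omega_n\to0$ and
$$\Delta\log\omega_n=\Delta\log\varepsilon_n-(1+r')\Delta\log\sigma_n=o(w_n).$$
Thus $\Delta\omega_n=o(\varepsilon_n)$. By (2.3) and (4.2), $Q_ny_n-y_{n+1}=-w_nv+o(w_n)$. Inequality (2.1) therefore yields
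$$a_{n+1}\le a_n+2\langle Q_ny_n-y_{n+1},z_{n+1}-y_{n+1}\rangle=a_n-2w_n\langle v,z_n-y\rangle+o(w_n).$$
Multiplying by $\omega_n$ and using the boundedness of $\{a_n\}$, we obtain
$$2\varepsilon_n\langle v,z_n-y\rangle\le\omega_na_n-\omega_{n+1}a_{n+1}+o(\varepsilon_n).$$
Since $\omega_na_n\to0$, the numbers $c_n=\langle v,u_n-y\rangle+\frac\beta2\omega_na_n$ satisfy
$$c_{n+1}\le(1-\beta\varepsilon_n)c_n+o(\varepsilon_n).$$
Lemma 2.1 gives $\limsup\langle v,u_n-y\rangle\le0$, which proves (1).

*Proof of (2).* Take $z\in O_q$ with curve $p$, and write $p_n=p(\sigma_n)$. For each $K$, Lemma 3.2 and (4.2) give
$$\|Q_nx-p_{n+1}\|^2\le\|x-p_n\|^2-2\varepsilon_n\langle Gx,x-z\rangle+o(\varepsilon_n),\tag{4.4}$$
uniformly for $\|x\|\le K$, $\|Ax\|\le K\lambda_n$.

Choose $R$ as in (3.2). Let $M>0$ bound $\|\tilde B\|$ and $\|\tilde G\|$ on the closed ball $U$ with center $z$ and radius $R+4$, and put $K=\max\{\|z\|+R+4,2M\}$. Take $N$ so large that, for $n\ge N$, the error term in (4.4) is at most $\varepsilon_n$ and
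$$\|p_n-z\|\le1,\qquad M\lambda_n\le1,\qquad|\Delta\sigma_n|+|\Delta\varepsilon_n|+|\Delta\lambda_n|\le\beta\varepsilon_n\lambda_n.$$
Restart at $z_N=z$. We prove by induction that
$$\|z_n-p_n\|\le R+2,\qquad\|z_{n+1}-z_n\|\le M\lambda_n\qquad(n\ge N).\tag{4.5}$$
This holds for $n=N$ because $Tz=z$. Assume it holds for $n$. Then $z_n,z_{n+1}\in U$ and
$$\|Az_n\|\le\|z_n-z_{n+1}\|+\|Q_nz_n-Tz_n\|\le2M\lambda_n.$$
If $\|z_n-z\|\ge R$, then (3.2) and (4.4) give $\|z_{n+1}-p_{n+1}\|\le\|z_n-p_n\|$. Otherwise $\|z_{n+1}-p_{n+1}\|\le M\lambda_n+R+1\le R+2$. In both cases, (4.3) gives
$$\|z_{n+2}-z_{n+1}\|\le M(\lambda_n-|\Delta\lambda_n|)\le M\lambda_{n+1}.$$
This proves (4.5), and with it (2).

*Proof of (3).* Keep this orbit, and now let $z\in O_q$ be arbitrary, with curve $p$. By (2), we may use (4.4) with $x=z_n$. Strong monotonicity of $G$ shows that $b_n=\|z_n-p(\sigma_n)\|^2$ satisfies
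$$b_{n+1}\le(1-\beta\varepsilon_n)b_n-2\varepsilon_n\langle Gz,z_n-z\rangle+o(\varepsilon_n).$$
Hence $d_n=b_n+\frac2\beta\langle Gz,u_n-z\rangle$ satisfies $d_{n+1}\le(1-\beta\varepsilon_n)d_n+o(\varepsilon_n)$. By Lemma 2.1,
$$\limsup_{n\to\infty}\Big(\|z_n-z\|^2+\frac2\beta\langle Gz,u_n-z\rangle\Big)\le0.$$
The expression in parentheses is continuous in $z$, uniformly in $n$. So the inequality also holds at $z=z_r^*\in\overline{O_q}$. By (1), $\liminf\langle Gz_r^*,u_n-z_r^*\rangle\ge0$. Therefore $z_n\to z_r^*$. ∎

**Remark 4.2.** Take $r=0$ and $q=1/\theta$. By Proposition 3.1, part (a) then gives [1, Theorem 4.1], with no boundedness assumption and with (1.4) required only on bounded sets.

For a tame pair, define
$$r^*=\sup\{r\ge0:\ z^*\in S_r\}\in\{r_1,\dots,r_m,\infty\}.$$

**Theorem 4.3.** *Let $(T,V)$ be tame, with $r_j$ and $S^j$ as in Proposition 3.4, and assume* (C1)–(C4).

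(a) *Let $0\le j\le m$, $\alpha_n/\lambda_n^{r_j}\to0$, $\lambda_n^{r_{j+1}}/\alpha_n\to0$ and $\Delta\varepsilon_n=O(\varepsilon_n^2)$. If $S^j\ne\emptyset$, then $\{z_n\}$ converges to the solution of $VI(G,S^j)$. Otherwise $\{z_n\}$ is unbounded; this can happen only if $j=m$ and $S$ is unbounded.*

(b) *Let $1\le j\le m$ and $\lambda_n^{r_j}/\alpha_n\to c\in(0,\infty)$. Then $\{z_n\}$ converges to the unique zero of $G+c\Psi_{r_j}$, which lies in $S^{j-1}$.*

(c) *Every choice (1.3) is covered: by* (a) *if $r_j<a/\ell<r_{j+1}$, and by* (b) *if $a/\ell=r_j$.*

(d) *If $\lambda_n^{r^*}/\alpha_n\to0$, then $z_n\to z^*$. For the choice (1.3) with $a/\ell>r^*$, the sequence does not converge to $z^*$.*

*Proof.* In (a), $\varepsilon_n=o(\lambda_n^{1+r_j})$, so (4.1) holds with $r=r_j$. Apply Proposition 3.4 and Theorem 4.1(a), (c), with $q=r_{j+1}$.

In (b), the operator $G+c\Psi_{r_j}$ is maximal monotone and strongly monotone, so it has exactly one zero. Apply Theorem 4.1(b).

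For (1.3), both $\Delta\varepsilon_n/\varepsilon_n$ and $\Delta\lambda_n/\lambda_n$ are $O(1/n)=o(\varepsilon_n)$. This gives (c).

For (d), write $r^*=r_k$ with $1\le k\le m+1$. Then $z^*\in S^{k-1}\subset\overline{O_{r^*}}$, and Theorem 4.1(a) applies with $r=0$ and $q=r^*$. If $a/\ell>r^*$, then $k\le m$. By (a)–(c), the sequence is then unbounded or converges to a point of $S^k$, and $z^*\notin S^k$. ∎

## 5. Applications

We first give three classes in which the original solution $z^*$ is reached beyond the range (1.5). A continuous mapping on $\mathbb R^d$ is *piecewise affine* if it is affine on each of finitely many polyhedra covering $\mathbb R^d$.

**Theorem 5.1.** *Assume* (C1)–(C4)*. Then $z_n\to z^*$ in norm in each of the following cases.*

(I) *$T=P_C$ for a nonempty closed convex set $C\subset H$, and $\lambda_n^2/\alpha_n\to0$.*

(II) *$H=\mathbb R^d$, and $T,V$ are piecewise affine.*

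(III) *$T,V$ are real analytic on $H$, and $I-T'(z^*)$ is Fredholm. The last condition is automatic if $\dim H<\infty$.*

*In cases* (II) *and* (III)*, also $z_{s,t}\to z^*$ as $(s,t)\to(0,0)$.*

*Proof.* By Theorems 3.3 and 4.1, it suffices to show that $z^*\in O_2$ in case (I) and $z^*\in\overline{O_\infty}$ in the other cases. By Proposition 3.1, we may assume $\gamma=\mu\eta$. Put $\bar s=s/(1-\gamma s)$, so that $N_s=(1-\gamma s)(A+\bar sB)$.

(I) Let $b=Bz^*$ and $p=p(s)=z^*-\bar sb$. This curve is admissible. Since $-b$ is normal to $C$ at $z^*$, we have $Ap=-\bar sb$. Hence, for $x\in H$,
$$N_sx=u+sw,\qquad u=(1-\gamma s)(Ax-Ap),\quad w=Bx-b.$$
Since $A$ is firmly nonexpansive and $B$ is $\frac12$-cocoercive,
$$\langle u,x-p\rangle\ge\|u\|^2,\qquad\langle w,x-p\rangle\ge\tfrac12\|w\|^2-\bar s\|b\|\|w\|.$$
Using $\|u+sw\|^2\le2\|u\|^2+2s^2\|w\|^2$, we get for $s<1/2$
$$\|W_sx-p\|^2-\|x-p\|^2\le-s(1-2s)\|w\|^2+2s\bar s\|b\|\|w\|\le\frac{s\bar s^2\|b\|^2}{1-2s}.$$
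The right side is $O(s^3)$, so $z^*\in O_2$.

(II) and (III). We first construct zeros of $N_s$ near a point $z\in S$. Write $b=Bz$.

In case (III), take $z=z^*$ and put $\hat Aw=A(z+w)$, $\hat Bw=B(z+w)$. In case (II), take any $z$ in the relative interior of $S$. Use the same formulas for small $w$, and extend $\hat A$ and $\hat B-b$ by positive homogeneity.

In both cases $\hat A$ and $\hat B$ are cocoercive, and $0$ solves $VI(\hat B,\hat A^{-1}0)$. By (2.2), the solution set of this problem is
$$Y=\{w:\ \hat Aw=0,\ \hat Bw=b,\ \langle b,w\rangle=0\}.$$
This is a closed linear subspace. In case (II) it is a cone agreeing with $S-z$ near $0$. In case (III) it is convex and defined by analytic equations, so it contains the line through any two of its points.

If a cocoercive mapping $\Phi$ vanishes on $Y$, then $\langle\Phi w,w-y\rangle\ge0$ for all $y\in Y$. Thus $\Phi w\perp Y$, and cocoercivity gives $\Phi(w+y)=\Phi w$. Apply this to $\hat A$ and $\hat B-b$, and note that $b\perp Y$. It follows that $\hat A$ and $\hat B$ map $Y^\perp$ into itself, and that $0$ is the only solution of $VI(\hat B,Z)$, where $Z=Y^\perp\cap\hat A^{-1}0$.

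Choose a closed ball $U\subset Y^\perp$ about $0$ in which every sequence with $\hat Aw_k\to0$ has a norm convergent subsequence. In case (II) any ball will do. In case (III), let $P$ be the projection onto the finite-dimensional kernel of $A'(z)$. The Fredholm property and the continuity of $A'$ give
$$\|\hat Aw-\hat Aw'\|+\|P(w-w')\|\ge c\|w-w'\|$$
near $0$ for some $c>0$, so any small ball will do.

Let $w(s)$ solve $VI(\hat A+\bar s\hat B,U)$. Testing with $0$ and using cocoercivity gives $\hat Aw(s)\to0$. Testing with $y\in U\cap Z$ gives $\langle\hat Bw(s),y-w(s)\rangle\ge0$. Hence every norm cluster point $\bar w$ of $w(s)$ as $s\to0$ solves $VI(\hat B,U\cap Z)$. The solution set of that problem is convex and contains $0$, so it contains $\bar w/2$. This point is interior to $U$ in $Y^\perp$, and therefore solves $VI(\hat B,Z)$. Thus $\bar w=0$, and $w(s)\to0$. For small $s$ the point $w(s)$ is interior to $U$, whence
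$$N_s(z+w(s))=0.$$

In case (II), $P_{\mathrm{Fix}(W_s)}z$ is then a semialgebraic curve tending to $z$, and so is admissible. Thus the relative interior of $S$ lies in $O_\infty$, and $z^*\in\overline{O_\infty}$.

In case (III), the mapping $(s,x)\mapsto N_sx$ is analytic near $(0,z^*)$, where its partial derivative in $x$ is Fredholm. The analytic implicit function theorem (Lyapunov–Schmidt reduction) identifies its local zero set with an analytic subset of $\mathbb R\times\ker A'(z^*)$. We have shown that zeros with $s>0$ accumulate at $(0,z^*)$. The curve selection lemma [21] therefore gives an arc of zeros $(s(u),x(u))$, analytic at $u=0$, starting at $(0,z^*)$ and with $s(u)>0$ for $u>0$.

Write $s(u)=cu^k(1+O(u))$. Then $s$ is invertible for small $u>0$, and $s(u)/s'(u)\to0$. The curve defined by $p(s(u))=x(u)$ satisfies $sp'(s)\to0$, so it is admissible. Hence $z^*\in O_\infty$. ∎

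Next consider hierarchical minimization. Let $\varphi_0,\varphi_1:\mathbb R^d\to\mathbb R$ be convex with $L_i$-Lipschitzian gradients, and let $0<\gamma_i<2/L_i$. Apply Theorem 5.1 with $F=I$, $\mu=\gamma=1$, $f=0$, $T=I-\gamma_0\nabla\varphi_0$ and $V=I-\gamma_1\nabla\varphi_1$.

**Corollary 5.2.** *Suppose that $\varphi_1$ attains its minimum on $\operatorname{argmin}\varphi_0\neq\emptyset$, and that the two gradients are both piecewise affine or both real analytic. Under* (C1)–(C4) *alone, the sequence*
$$z_{n+1}=(1-\alpha_n\lambda_n)z_n-\gamma_0(1-\lambda_n)\nabla\varphi_0(z_n)-\gamma_1\lambda_n(1-\alpha_n)\nabla\varphi_1(z_n)$$
*converges to the minimizer of least norm of $\varphi_1$ over $\operatorname{argmin}\varphi_0$.*

We close with three examples based on one construction. In all of them $H=\mathbb R^k\times\mathbb R$, $F=I$, $\mu=\gamma=1$ and $\mathbf e=(0,1)$.

Let $X\subset\mathbb R^k$ be nonempty, compact and convex. Let $h(\zeta,\xi)$ be $C^1$ on $\mathbb R\times\mathbb R^k$ and convex in $\xi$, with $h(0,\cdot)=\partial_\zeta h(0,\cdot)=0$. Suppose that $\partial_\zeta h(\cdot,\xi)$ is $L$-Lipschitzian for all $\xi\in X$. Then
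$$g(v,\zeta)=\max_{\xi\in X}\big[\langle v,\xi\rangle+\tfrac L2\zeta^2-h(\zeta,\xi)\big]$$
is finite and convex, and $E=(I+\partial g)^{-1}$ is firmly nonexpansive. If $\xi\in X$ and $v=\nabla_\xi h(\zeta,\xi)$, the maximum is attained at $\xi$. Hence $(\xi,L\zeta-\partial_\zeta h(\zeta,\xi))\in\partial g(v,\zeta)$, that is,
$$E\,x(\zeta,\xi)=(\nabla_\xi h,\zeta),\qquad\text{where }x(\zeta,\xi)=\big(\xi+\nabla_\xi h,\ (1+L)\zeta-\partial_\zeta h\big).\tag{5.1}$$
The formula for the subdifferential of a maximum gives $\partial g(v,\zeta)\subset X\times[-2L|\zeta|,2L|\zeta|]$. Together with $x-Ex\in\partial g(Ex)$ and (5.1) at $\zeta=0$, this yields
$$E^{-1}0=X\times\{0\},\qquad d(x,E^{-1}0)\le(1+2L)\|Ex\|.$$

In the first two examples we take $T=I-E$ and $V=I+\mathbf e$. Then $S=\mathrm{Fix}(T)=X\times\{0\}$, the error bound (1.4) holds on $H$ with $\theta=1$, and
$$N_s\,x(\zeta,\xi)=(1-s)\big(\nabla_\xi h(\zeta,\xi),0\big)\qquad\text{for }\zeta=\frac s{1-s}.\tag{5.2}$$

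**Example 5.3 (prescribed hidden levels).** Let $X=X_0\supsetneq\dots\supsetneq X_m\ne\emptyset$ be compact convex semialgebraic sets, and let $1\le r_1<\dots<r_m$ be rational. Put
$$h(\zeta,\xi)=\sum_{j=1}^m\chi_j(\zeta)\,d(\xi,X_j)^2,$$
where $\chi_j$ is the $C^1$ function equal to $|\zeta|^{1+r_j}$ on $[-1,1]$ and affine on each remaining half-line. The pair $(T,V)$ is semialgebraic. By (5.2),
$$\big(2(\xi-P_{X_j}\xi),0\big)\in\Psi_{r_j}(\xi,0)\qquad\text{for }\xi\in X_{j-1}.\tag{5.3}$$
So the function $\nu$ in the proof of Proposition 3.4 is at least $r_j$ on $X_{j-1}\times\{0\}$. By (5.2), it is infinite on $X_m\times\{0\}$.

If $\xi\in X_{j-1}\setminus X_j$, then $0\in\Psi_{r_j}(\xi,0)$ would contradict monotonicity, by (5.3) at the midpoint of $\xi$ and $P_{X_j}\xi$. Hence $\nu(\xi,0)=r_j$. The critical exponents are therefore exactly $r_1,\dots,r_m$, and $S^j=X_j\times\{0\}$.

Taking $m\ge1$, $f=0$ and $0\in X_0\setminus X_1$, we see from Corollary 3.5 that the joint limit asked about in [1, Remark 3.4] need not exist.

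**Example 5.4 (oscillation without tameness).** Let $X=[-1,1]$, $f=0$ and
$$h(\zeta,\xi)=\zeta^2\big(\tfrac12\xi^2-\xi\sin\log|\zeta|\big),\qquad h(0,\xi)=0.$$
Choose (1.3) with $a\ge\ell$, which is exactly the range where (1.5) fails. Put
$$\zeta_n=\frac{\sigma_n}{1-\sigma_n},\qquad\xi_n=\frac{\sigma_n^2}{\sigma_n^2+\varepsilon_n}\sin\log\zeta_n,\qquad p_n=x(\zeta_n,\xi_n).$$
By (5.2), $N_{\sigma_n}p_n=-\varepsilon_n(\xi_n,0)/(1-\sigma_n)$, while $\tilde Gp_n=Tp_n=(\xi_n,0)+o(1)$. Thus $Q_np_n-p_n=o(\varepsilon_n)$. Also $p_{n+1}-p_n=O(1/n)=o(\varepsilon_n)$. Lemma 2.1 gives $z_n-p_n\to0$, and so $z_n-(\xi_n,0)\to0$.

The coefficient of the sine tends to $1$ or $\frac12$, and $\log\zeta_n\to-\infty$ with increments tending to zero. Hence $\{z_n\}$ is bounded and has a whole segment of cluster points.

**Example 5.5 (sharpness for projections).** Let $X=[-1,1]$, $h=\zeta^2\xi$, $L=2$ and $f=0$. This time let $T$ be the projection onto $\mathbb R\times\{0\}$, and let $V=I-E+\mathbf e$. By (2.2), $S=X\times\{0\}$, so $z^*=0$. From (5.1),
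$$N_s\,x(\zeta,\xi)=(s\zeta^2,0)\qquad\text{for }\zeta=\frac{s}{(1-s)(3-2\xi)+s}.$$
Hence $((3-2\xi)^{-2},0)\in\Psi_2(\xi,0)$ for $\xi\in X$. The equation $\xi+(3-2\xi)^{-2}=0$ has a root $\bar\xi\in(-1,0)$. For the choice (1.3) with $a=2\ell$, Theorem 4.1(b) gives $z_n\to(\bar\xi,0)\ne z^*$. So the condition $\lambda_n^2/\alpha_n\to0$ in Theorem 5.1(I) cannot be weakened to boundedness of this ratio.
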